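# Vortices hidden from subsampled Lagrangian observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eddy diffusivity of a periodic incompressible flow with cell size $\epsilon$ can be estimated from one tracer, sampled over a fixed time interval with step $\epsilon^\alpha$, for any $0<\alpha<2$. We ask whether the same data determine the flow. We prove that any two distinct smooth, steady, mean zero models with the same eddy diffusivity have a sharp threshold $\alpha=2k/(k+1)$, where $k$ is a positive integer. Below it the laws of the data merge in total variation, and above it noise-free data separate the models. For planar or real analytic flows the threshold is $1$. Our main result is that in three or more dimensions every $k$ occurs. The examples are smooth flows to which a vortex of arbitrary strength can be added without changing any corrector of order less than $k$. Thus no exponent $\alpha<2$ suffices to identify all smooth three-dimensional flows.

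## 1. Introduction

Data from a multiscale system agree with a coarse grained model only at large scales, and they are usually thinned before the model is fitted. It is then natural to ask how much of the original system the thinned data still determine. In this paper we answer a version of this question for a passive tracer,
$$dX=v(X)\,dt+\sqrt{2\kappa}\,dW,\qquad X(0)\text{ uniform on }[0,1)^d,\quad d\ge2. \tag{1.1}$$
A **flow** will always be a smooth, time-independent, $1$-periodic, divergence-free vector field with mean zero. A **model** is a pair $(v,\kappa)$ consisting of a flow and a number $\kappa>0$.

The rescaled path $x^\epsilon(t)=\epsilon X(t/\epsilon^2)$ converges to a Brownian motion with covariance $2\mathcal K$ [BLP78]. With $\mathcal L=\kappa\Delta+v\cdot\nabla$, the **eddy diffusivity** is given by
$$\xi\cdot\mathcal K\xi=\kappa\int_{\mathbb T^d}|\xi+\nabla(\xi\cdot\chi)|^2,\qquad -\mathcal L\chi=v,\qquad\int_{\mathbb T^d}\chi=0. \tag{1.2}$$
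The observations are
$$x^\epsilon(j\delta),\quad 0\le j\le N=\lfloor T/\delta\rfloor,\qquad \delta=c\,\epsilon^\alpha,\quad 0<\alpha<2, \tag{1.3}$$
where $T,c>0$ are fixed and $\epsilon\to0$ is known.

Cotter and Pavliotis [CP09, Theorem 2.1] showed that the quadratic variation of these data estimates $\mathcal K$ consistently throughout this range of $\alpha$. They contrast this parametric problem with the nonparametric problem of finding $v$. We determine how far their conclusion can be strengthened, from telling apart different eddy diffusivities to telling apart different flows. In the plane the stronger conclusion holds exactly when $\alpha>1$. In three or more dimensions it fails for every $\alpha<2$, although each individual pair of models is separated by some $\alpha<2$.

Work on subsampling and its alternatives, such as [PS07, GZ21, LSTW26], is concerned with the coefficients of the coarse grained equation. The coefficients of a diffusion on a bounded domain were recovered from data with a fixed time step in [GHR04, Nic24]. In (1.3), by contrast, the step is an unbounded multiple of the mixing time of a cell.

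The results closest to our construction concern the Jacobian of harmonic coordinates such as $x+\chi$; see the review in [AN15]. In the plane it is positive [AN01]. In three-dimensional conductivity problems it can change sign [BMN04], and each of finitely many solutions can be forced to have a critical point [ABD17]. Jin and Kazdan [JK91] found a smooth anisotropic operator with three solutions whose Jacobian vanishes on a half-space but not everywhere.

We need a stronger degeneracy, with less freedom in the coefficients. An arbitrarily large number of solutions of the periodic cell problems, and of their adjoints, must all be exactly rotation invariant on one open set. The diffusion must remain the Laplacian, and only a divergence-free drift may be chosen. We know of no earlier example of this kind.

Several tools are borrowed.

- The expansion of the transition density uses the spectral method for local limit theorems; see [HKN20] for periodic diffusions.
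- A strong drift forces solutions towards its first integrals, as in [BHN05].
- Inverting an underdetermined differential operator by another differential operator is an idea of Gromov [Gro86, §2.3.8]. Coron and Lissy [CL14] used it in control theory.
- The final iteration is Newton's method on shrinking domains, as in KAM theory.

Section 2 gives the threshold for an arbitrary pair of models. Section 3 contains the construction, and Section 4 our conclusions. Two lemmas used in the construction are proved in the appendices.

## 2. Sampling Thresholds for the Rescaled Problem

For $\xi\in\mathbb C^d$ let $\mathcal L_\xi=e^{-\xi\cdot x}\mathcal Le^{\xi\cdot x}$, acting on periodic functions. The simple eigenvalue $0$ of $\mathcal L_0$ continues analytically to an eigenvalue $\lambda(\xi)$ for small $\xi$. Let $\phi_\xi$ and $\psi_\xi$ be the eigenfunctions of $\mathcal L_\xi$ and of its transpose, with $\int\phi_\xi=\int\phi_\xi\psi_\xi=1$. Expanding the eigenvalue equation gives
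$$\phi_\xi=1+\xi\cdot\chi+O(|\xi|^2),\qquad\lambda(\xi)=\xi\cdot\mathcal K\xi+O(|\xi|^3).$$
A star will mark the objects belonging to $-v$. The transpose of $\mathcal L_\xi$ is $\mathcal L^*_{-\xi}$, so $\psi_\xi$ is a multiple of $\phi^*_{-\xi}$.

Put $\Pi_\xi(x,y)=\phi_\xi(x)\psi_\xi(y)$. Since $\psi_\xi=\int\Pi_\xi\,dx$, the Taylor terms of $\Pi_\xi$ up to any degree determine those of both factors.

Consider two distinct models $(v,\kappa)$ and $(v',\kappa')$ with $\mathcal K=\mathcal K'$. Their **order of contact** is the least $k\ge1$ such that $\lambda'-\lambda$ has a nonzero Taylor term of degree $k+2$, or $\Pi'-\Pi$ has one of degree $k$. Let $P_\epsilon,P'_\epsilon$ be the two laws of (1.3), and write $d_{TV}=\sup_A|P_\epsilon(A)-P'_\epsilon(A)|$.

**Theorem 2.1.** *Two distinct models with the same eddy diffusivity have a finite order of contact $k$. If $d=2$, or if one of the flows is real analytic, then $k=1$. There is a constant $I>0$, depending only on the two models, such that, with $\alpha_k=2k/(k+1)$,*
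$$\lim_{\epsilon\to0}d_{TV}(P_\epsilon,P'_\epsilon)=\begin{cases}0,&0<\alpha<\alpha_k,\\ \operatorname{erf}\sqrt{TI/(8c^{k+1})},&\alpha=\alpha_k,\\ 1,&\alpha_k<\alpha<2.\end{cases}$$

**Remark 2.2.** Adding independent observation errors, with the same law under both models, cannot increase $d_{TV}$. The first case therefore holds for noisy data as well. The other two cases concern exact data.

Set $\tau=\delta/\epsilon^2$ and $\Sigma=2\mathcal K$. Let $p_\tau(x,y)$ be the transition density of (1.1) on $\mathbb R^d$, and let $G_\tau$ be the $\mathcal N(0,\tau\Sigma)$ density. The proof rests on the following expansion.

**Lemma 2.3.** *Let $z=\tau^{-1/2}(y-x)$, $U\sim\mathcal N(0,\Sigma^{-1})$, $\zeta=\Sigma^{-1}z+\mathrm iU$ and $\xi=\tau^{-1/2}\zeta$. For small $r>0$ there is $c_0>0$ such that, uniformly in $|z|\le\log\tau$,*
$$\frac{p_\tau(x,y)}{G_\tau(y-x)}=\mathbb E\Big[\mathbf 1_{|U|_\infty\le r\sqrt\tau}\;e^{\tau(\lambda(\xi)-\xi\cdot\mathcal K\xi)}\,\Pi_\xi(x,y)\Big]+O(e^{-c_0\tau}). \tag{2.1}$$
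*Moreover, from any starting point, the event $|z|>\log\tau$ has probability $O(e^{-c_0\log^2\tau})$.*

*Proof.* The kernel of $e^{\tau\mathcal L_\xi}$ on $\mathbb T^d$ is $k^\xi_\tau(x,y)=\sum_{n\in\mathbb Z^d}e^{\xi\cdot(y+n-x)}p_\tau(x,y+n)$. Hence
$$p_\tau(x,y)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}e^{\mathrm i\eta\cdot(x-y)}k_\tau^{\mathrm i\eta}(x,y)\,d\eta .$$
For these $\eta$, incompressibility gives
$$\operatorname{Re}\langle\mathcal L_{\mathrm i\eta}f,f\rangle=-\kappa\|(\nabla+\mathrm i\eta)f\|^2\le-\kappa|\eta|^2\|f\|^2 .$$
The kernels at time $1$ are bounded, so the region $|\eta|_\infty>r$ contributes an exponentially small term. For small complex $\xi$, the spectral gap of $\mathcal L_0$ and analytic perturbation give $k_\tau^\xi=e^{\tau\lambda(\xi)}\Pi_\xi$ up to a uniform, exponentially small error.

Now translate the cube $\mathrm i[-r,r]^d$ by the real vector $\tau^{-1/2}\Sigma^{-1}z$. The side faces contribute exponentially small terms. On the new contour
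$$\xi\cdot(x-y)+\tau\,\xi\cdot\mathcal K\xi=-\tfrac12z\cdot\Sigma^{-1}z-\tfrac12U\cdot\Sigma U .$$
Since $G_\tau(y-x)\ge e^{-C\log^2\tau}$, this proves (2.1).

Finally, $X+\chi(X)$ is a continuous martingale with quadratic variation at most $C\tau$ at time $\tau$, and $\chi$ is bounded. This gives the tail bound. $\square$

*Proof of Theorem 2.1.* **The order of contact.** Suppose that $2\le k\le\infty$. Then $\chi=\chi'$, so $\kappa=\kappa'$ by (1.2). Subtracting the cell problems, we find that $w=v'-v$ satisfies
$$(w\cdot\nabla)(x+\chi)=0. \tag{2.2}$$
The Jacobian determinant of $x+\chi$ has mean $1$. If one flow is analytic, the determinant is analytic and hence nonzero on a dense set. Then $w=0$, a contradiction.

If $d=2$ the determinant vanishes nowhere. We recall the argument, which is the similarity principle. Write $\mathsf z=x_1+\mathrm ix_2$ and, for real $\xi\ne0$, put $F=\partial_{\mathsf z}\,\xi\cdot(x+\chi)$. This function is periodic, has nonzero mean, and satisfies $\partial_{\bar{\mathsf z}}F=mF$ with $m$ bounded and periodic. Let $m_0=\int m$, and let $g$ be a continuous periodic solution of $\partial_{\bar{\mathsf z}}g=m-m_0$. Then $F\exp(-g-m_0\bar{\mathsf z}+\bar m_0\mathsf z)$ is bounded and entire, so it is a nonzero constant. Thus $F$ has no zeros, and (2.2) again gives $w=0$.

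Now let $d$ be arbitrary and suppose that $k=\infty$. For real $\xi$ the principal eigenvalue of $\mathcal L_\xi$ is simple. So $\lambda$ and $\phi_\xi>0$ extend analytically to all $\xi\in\mathbb R^d$, and they coincide for the two models. Therefore
$$w\cdot(\xi+\nabla\log\phi_\xi)=0\qquad\text{for all }\xi\in\mathbb R^d. \tag{2.3}$$
Integrating the eigenvalue equation, once after division by $\phi_\xi$ and once as it stands, gives
$$\kappa\int|\nabla\log\phi_\xi|^2=\lambda(\xi)-\kappa|\xi|^2=\int(\xi\cdot v)\phi_\xi\le|\xi|\,\|v\|_\infty .$$
Divide (2.3) by $|\xi|$ and let $\xi\to\infty$ along each coordinate axis. This gives $w=0$, so $k$ must be finite.

**The threshold.** The data are equivalent to the chain $X_j=X(j\tau)$. In both models, condition each transition on $|z|\le\log\tau$. Since $N$ is bounded by a power of $\tau$, Lemma 2.3 shows that this changes each law by $o(1)$ in total variation. Call the new transition densities $\tilde p,\tilde p'$.

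Let $a$ be the term of degree $k+2$ in $\lambda'-\lambda$, and $b$ the term of degree $k$ in $\Pi'-\Pi$. Define
$$s(x,y,z)=\mathbb E\,[a(\zeta)+b(\zeta;x,y)],\qquad I=\iint_{\mathbb T^d\times\mathbb T^d}\mathbb E\,s(x,y,Z)^2\,dx\,dy,$$
where $Z\sim\mathcal N(0,\Sigma)$. Averaging over $U$ preserves the leading term of a polynomial in $\Sigma^{-1}z$. Hence the real function $s$ is not identically zero, and $I>0$.

The exponent in (2.1) is $O(\tau^{-1/2}|\zeta|^3)$, and its modulus is at most $Cr|U|^2+o(1)$. For small $r$ we may therefore expand under the expectation. Uniformly in $|z|\le\log\tau$,
$$\tilde p=G_\tau\,(1+O(\tau^{-1/3})),\qquad \tilde p'/\tilde p-1=\tau^{-k/2}\big(s+O(\tau^{-1/3})\big). \tag{2.4}$$
Under the first conditioned law, $Y_j=(\tilde p'/\tilde p)(X_j,X_{j+1})-1$ are martingale differences, and they tend to zero uniformly.

If the steps had density $G_\tau$, then, given $X_{j-1}$, the triple
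$$\big(X_j\bmod1,\ X_{j+1}\bmod1,\ \tau^{-1/2}(X_{j+1}-X_j)\big)$$
would converge in law to independent variables, two uniform and one $\mathcal N(0,\Sigma)$. Its characteristic function shows this, uniformly in $X_{j-1}$. By (2.4), it follows that $\mathbb E[\tau^kY_j^2\mid X_0,\dots,X_{j-1}]\to I$ uniformly. The variables $\tau^kY_j^2$ also have bounded second moments. Consequently $N^{-1}\sum\tau^kY_j^2\to I$ in $L^2$.

Suppose that $N\tau^{-k}\to n<\infty$. Then $\sum Y_j^2\to nI$ in probability, and the martingale central limit theorem [HH80, Theorem 3.2] gives $\sum Y_j\Rightarrow\mathcal N(0,nI)$. The log-likelihood ratio $\ell=\sum\log(1+Y_j)$ therefore converges in law to $\mathcal N(-nI/2,nI)$. The total variation distance $\mathbb E(1-e^\ell)_+$ tends to $\operatorname{erf}\sqrt{nI/8}$.

If $N\tau^{-k}\to\infty$, keep only the first $\lfloor n\tau^k\rfloor$ steps and then let $n\to\infty$. Since $N\tau^{-k}\sim Tc^{-k-1}\epsilon^{2k-(k+1)\alpha}$, the theorem follows. $\square$

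## 3. Three-Dimensional Flows with a Hidden Vortex

In this section $(r,\vartheta,z)$ are cylindrical coordinates about the $x_3$-axis, and $\partial_\vartheta$ also denotes the field $(-x_2,x_1,0)$. A bar over a function denotes its mean in $\vartheta$. A *solid torus* is obtained by rotating an open disc whose closure lies in $\{r>0\}$. We write $B=\{|x|<1/4\}$, and extend vector fields supported in $B$ periodically.

**Theorem 3.1.** *Let $d=3$, $\kappa>0$ and $k\ge2$. There are a flow $v$ and a solid torus $\Omega\subset B$ with the following property. For every nonzero smooth function $\omega(r,z)$ compactly supported in $\Omega$, the models*
$$(v,\kappa)\qquad\text{and}\qquad(v+\omega\,\partial_\vartheta,\kappa)$$
*have the same eddy diffusivity, and their order of contact is exactly $k$.*

**Corollary 3.2.** *For $d\ge3$, the thresholds of pairs of distinct models with equal eddy diffusivity are exactly $1,\frac43,\frac32,\frac85,\dots$. For no $\alpha\in(0,2)$ is there an estimator of $v$ from (1.3) that is consistent at every flow, even if $\kappa$ is known.*

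*Proof.* A sinusoidal shear flow and its negative give $k=1$, and Theorem 3.1 gives every $k\ge2$. Adding coordinates in which the tracer only diffuses does not change the order of contact. Now apply Theorem 2.1. For the last assertion, choose $k$ with $\alpha_k>\alpha$. $\square$

**Remark 3.3.** The flows do not depend on $\epsilon$, and $\omega$ need not be small. By Theorem 2.1, they cannot be taken analytic or planar, and no single pair can serve for all $\alpha<2$.

We shall make all correctors of order less than $k$ axisymmetric in $\Omega$. A rapidly rotating shell does this approximately, and Newton's method removes the remaining error. The main difficulty is to invert the linearized problem, since a single vector field must control many correctors at once. Multiplying $v$ and $\kappa$ by the same constant leaves $\Pi$ unchanged and multiplies $\lambda$ by that constant, so we take $\kappa=1$.

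### 3.1. The Cell Problems

We work with power series in real $\xi$, truncated after degree $k$. Fix a smooth map $\sigma$ such that $\sigma(x)-x$ is periodic and $\sigma=0$ on $B$. Let $u=1+\sum u_\beta\xi^\beta$ be the multiple of $e^{\xi\cdot x}\phi_\xi$ for which the periodic function $e^{-\xi\cdot\sigma}u$ has mean $1$. Define $u^*$ in the same way for $-v$.

Collect the coefficients $u_\beta,u^*_\beta$ with $1\le|\beta|\le k$ in a vector $h(x)\in\mathbb R^q$. Collect the coefficients of $\lambda,\lambda^*$ of degrees $1$ to $k$ in a vector $\nu$. The equations $\mathcal Lu=\lambda u$ and $\mathcal L^*u^*=\lambda^*u^*$ become
$$\Delta h+S\,v\cdot\nabla h=\Lambda h+b. \tag{3.1}$$
Here $S$ is $+1$ on unstarred components and $-1$ on starred ones. The matrix $\Lambda$ and the vector $b$ depend linearly on $\nu$. The matrix $\Lambda$ commutes with $S$ and strictly raises degree, so it is nilpotent. Let $\pi$ be the projection onto the components of degree less than $k$. Then $\pi\Lambda=\pi\Lambda\pi$.

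**Lemma 3.4.** *Fix a flow $v_0$, and let $v,v'$ be flows that differ from $v_0$ only on compact subsets of $B$. Then $\|h\|_{H^1(B)}+|\nu|\le C$. Let $\eta\in C_c^\infty(B;\mathbb R^q)$ with $\|\eta\|_{H^1}\le1$, and put*
$$\tilde h=h+\eta,\qquad R=(\Delta+Sv'\cdot\nabla-\Lambda)\tilde h-b\quad\text{in }B.$$
*Then*
$$\|h'-\tilde h\|_{H^1(B)}+|\nu'-\nu|\le C\Big(\|R\|_{H^{-1}(\mathbb T^3)}+\Big|\int\eta\Big|\Big).$$
*Likewise $\pi(h'-\tilde h)$ is bounded in terms of $\pi R$ and $\int\pi\eta$. The constant $C$ depends only on $v_0$ and $k$.*

*Proof.* We have $e^{-\xi\cdot\sigma}\mathcal Le^{\xi\cdot\sigma}=\mathcal L+\mathcal M$. The operator $\mathcal M$ raises degree, is bounded from $H^1$ to $L^2$, and does not involve the values of $v$ in $B$. The coefficients $F_\beta$ of $e^{-\xi\cdot\sigma}u$ thus solve a recursion
$$\mathcal LF_\beta-\lambda_\beta=\text{terms of lower degree}$$
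on $\mathbb T^3$.

If $\mathcal LF-a=g$ with $a$ constant, then $|a|+\|F-\int F\|_{H^1}\le C\|g\|_{H^{-1}}$. Here $C$ is independent of $v$, because $\int v\cdot\nabla F=\int Fv\cdot\nabla F=0$. Induction on the degree gives the first bound. The same induction, applied to the difference of the exact and approximate recursions, gives the others. $\square$

The recursion also shows that $h$ and $\nu$ are uniquely determined. On any finite-dimensional space of flows they depend real analytically on $v$, and so do all derivatives of $h$.

### 3.2. The Linearized Problem

Let $\mathcal V$ be the space of flows that vanish near the origin. Let $\mathcal Z$ be the closure of $\{\nu(v):v\in\mathcal V\}$. For any vector $\nu$, a **free solution** is a real axisymmetric solution of $\Delta h=\Lambda h+b$.

A free solution near the origin is analytic, and it is determined by $\nu$ and the *axial data* $a_n=\partial_z^nh(0)$. Indeed,
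$$h=\sum_{n\ge0}\frac{(r/2)^{2n}}{(n!)^2}H_n(z), \tag{3.2}$$
where $H_0=h|_{r=0}$, $H_1=(\Lambda-\partial_z^2)H_0+b$, and $H_{n+1}=(\Lambda-\partial_z^2)H_n$ for $n\ge1$. Any finite list of axial data is attained by a polynomial free solution. If $v\in\mathcal V$, then $\bar h(v)$ is a free solution near the origin, and we write
$$\Phi(v)=(\nu,a_0,\dots,a_l),$$
with $l$ as large as the context requires.

We say that $(\nu,h)$ is **controllable** on a solid torus $\Omega$ if there are constants $\eta_0>0$, $M$, $M_s$, $C_s$ for which the following holds. Let $\Omega'\subset\Omega$ be a solid torus over a concentric disc. Let $\nu'\in\mathcal Z$, and let $h'$ be a free solution for $\nu'$ near $\overline{\Omega'}$ with
$$|\nu'-\nu|+\|h'-h\|_{C^M(\Omega')}\le\eta_0. \tag{3.3}$$
Then for every $g\in C_c^\infty(\Omega';\mathbb R^q)$ with $\bar g=0$ there are a smooth $f$ with $\bar f=0$ and a smooth divergence-free $w$, both supported in the union of the rotations of $\operatorname{supp}g$, such that
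$$(\Delta-\Lambda')f+Sw\cdot\nabla h'=g, \tag{3.4}$$
$$\|f\|_{C^s}+\|w\|_{C^s}\le C_s\big(1+\|h'\|_{C^{M_s}(\Omega')}\big)^{M_s}\|g\|_{C^{M_s}}\qquad\text{for all }s. \tag{3.5}$$

**Proposition 3.5.** *There are $v_0\in\mathcal V$, an integer $l$ and a neighbourhood $O$ of $\Phi(v_0)$ with the following property. Suppose that $\nu\in\mathcal Z$, that $h$ is a free solution in a ball about the origin, and that $(\nu,a_0,\dots,a_l)\in O$. Then $(\nu,h)$ is controllable on some solid torus compactly contained in that ball.*

We solve (3.4) one angular mode at a time. After the factor $r^{-1/2}e^{\mathrm im\vartheta}$ is removed from $f,w,g$, its left side has the form
$$\mathcal P(f,w_r,w_z)=\Big(\partial_r^2+\partial_z^2-\frac{\mu-1/4}{r^2}-\Lambda\Big)f+S(w_r\partial_rh+w_z\partial_zh),\qquad\mu=m^2.$$
Let $\mathcal R$ be the ring of complex polynomials in $\mu$, $\nu$, $1/r$ and the derivatives $\partial_r^i\partial_z^jh$, all regarded as independent variables. We call $Q\in\mathcal R$ a **multiplier** if there is a differential operator $\mathcal D$ with coefficients in $\mathcal R$ such that $\mathcal P\mathcal Dg=Qg$ identically. Where $Q\neq0$, the map $g\mapsto\mathcal D(g/Q)$ is a right inverse of $\mathcal P$ that does not enlarge supports.

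The next two lemmas are proved in Appendices A and B. The first supplies multipliers. The second shows that actual flows avoid their zeros.

**Lemma 3.6.** *For every $\nu$ and every integer $m\ge1$ there are a multiplier $Q$ and a free solution $h$ on $\mathbb R^3$ such that $Q(m^2,\nu,h)$ is not identically zero as a function of $(r,z)$.*

**Lemma 3.7.** *Let $P(\nu,a_0,\dots,a_l)$ be a polynomial such that $P(\nu(v),\cdot)\not\equiv0$ for some $v\in\mathcal V$. Then $P\circ\Phi$ is not identically zero on $\mathcal V$.*

*Proof of Proposition 3.5.* Substituting (3.2) into an element of $\mathcal R$ gives a series in $r,z$ with finitely many negative powers of $r$. Its *series coefficients* are polynomials in $\mu$, $\nu$ and the axial data.

Call an element of $\mathcal R$ that does not involve $\mu$ *trivial* if it vanishes for every $\nu\in\mathcal Z$ and every corresponding free solution on $\mathbb R^3$. Equivalently, all its series coefficients vanish whenever $\nu\in\mathcal Z$. By Lemma 3.7, a nontrivial element has a series coefficient that is nonzero at $\Phi(v)$ for some $v\in\mathcal V$.

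For $\nu\in\mathcal Z$, a trivial element also vanishes on free solutions defined only on a solid torus. This follows from the Lax–Malgrange theorem [Nar68, §3.10]: for an elliptic system with analytic coefficients, solutions on an open set whose complement has no compact component are locally $C^\infty$ limits of global solutions. We apply it to $\Delta-\Lambda$, after subtracting a polynomial free solution, and then average in $\vartheta$.

By Lemma 3.6 there is a multiplier $Q=\sum Q_i\mu^i$ with some $Q_i$ nontrivial. Let $i_0$ be the largest such index. Choose $v_1\in\mathcal V$ at which a series coefficient of $Q_{i_0}$ is nonzero. For data near $\Phi(v_1)$ with $\nu\in\mathcal Z$, the corresponding series coefficient of $Q$ is a polynomial in $\mu$ of degree $i_0$, with leading coefficient bounded away from zero. Hence there is a fixed $m_0$ such that it is nonzero at $\mu=m^2$ for all $m\ge m_0$. Put $Q^{(m)}=Q$ for these $m$.

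For each $1\le m<m_0$, Lemma 3.6 gives a multiplier $Q^{(m)}$ that is nontrivial at $\mu=m^2$. One of its series coefficients is then nonzero at some flow in $\mathcal V$. Consider the span of these finitely many flows and $v_1$. By analyticity it contains a flow $v_0$, arbitrarily close to $v_1$, at which none of the chosen coefficients vanishes. Let $O$ be a small neighbourhood of $\Phi(v_0)$.

Let $(\nu,h)$ be as in the statement. The functions $Q_{i_0}(\nu,h)$ and $Q^{(m)}(m^2,\nu,h)$, $m\ge1$, are countably many nonzero analytic functions of $(r,z)$. Choose a point with $r>0$ at which none vanishes, and let $\Omega$ be generated by a small disc about it.

If $M$ is large and $\eta_0$ is small, (3.3) implies
$$|Q^{(m)}(m^2,\nu',h')|\ge c_0>0\quad\text{on }\Omega',\text{ for all }m\ge1.$$
For large $m$ this holds because the term of index $i_0$ dominates and the higher terms vanish. For the finitely many other $m$ it holds by continuity.

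We can therefore solve (3.4) in every mode $m\neq0$ by a local operator, of bounded order and with coefficients growing polynomially in $m$. The azimuthal component of $w$ does not appear in (3.4), because $h'$ is axisymmetric. In the original variables we define it, in mode $m$, by
$$\mathrm im\,w_\vartheta=-\partial_r(rw_r)-r\partial_zw_z ,$$
which makes $w$ divergence-free. Summing the Fourier series and taking real parts gives (3.4) and (3.5). $\square$

### 3.3. The Effect of a Rotating Shell

Fix $v_0$ from Proposition 3.5.

**Lemma 3.8.** *There are a solid torus $\Omega_0\Subset B$, a pair $(\nu_\infty,h_\infty)$ controllable on $\Omega_0$, with $h_\infty$ a free solution, and a sequence of flows $v_A\in\mathcal V$ such that*
$$\nu(v_A)\to\nu_\infty,\qquad h(v_A)\to h_\infty\ \text{ in }L^2(\Omega_0).$$
*These flows vanish on $\Omega_0$ and differ from $v_0$ only on a compact subset of $B$.*

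*Proof.* Let $v_0$ vanish for $|x|<\rho_0<1/4$, and let $2\rho<\rho_0$. Take a smooth $\omega_0\ge0$ that is positive exactly on $(1/2,1)$, and set
$$v_A=v_0+A\,\omega_0(|x|/\rho)\,\partial_\vartheta .$$
Let $\zeta$ be a cutoff equal to $1$ for $|x|\le1$ and supported in $|x|<2$. With $h_0=h(v_0)$, put
$$\tilde h=h_0-\zeta(x/\rho)\,(h_0-h_0(0)).$$
This function is constant on the shell. Its residual for $v_A$ is therefore independent of $A$, and it is $O(\rho^{3/2})$ in $H^{-1}$. Also $\|\tilde h-h_0\|_{H^1}=O(\rho^{3/2})$. Lemma 3.4 gives, uniformly in $A$,
$$\|h(v_A)-h_0\|_{H^1(B)}+|\nu(v_A)-\nu(v_0)|\le C\rho^{3/2}.$$

Averaging (3.1) in $\vartheta$ removes the shell term, so $\bar h(v_A)$ is a free solution in the whole ball $|x|<\rho_0$. By interior estimates we can fix $\rho$ so small that $\Phi(v_A)$ stays in a compact subset of $O$ for all $A$.

Along a sequence $A\to\infty$ we have $\nu(v_A)\to\nu_\infty\in\mathcal Z$, and $h(v_A)\to h_\infty$ weakly in $H^1(B)$ and strongly in $L^2(B)$. Dividing (3.1) by $A$ shows that $\partial_\vartheta h_\infty=0$ on the shell. Hence $h_\infty-\bar h_\infty$ lies in $H^1_0$ of the ball $|x|<\rho/2$, where it is annihilated by $\Delta-\Lambda_\infty$. It vanishes there by induction on the degree.

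Thus $h_\infty$ is a free solution in that ball, with data in $O$, and Proposition 3.5 applies. $\square$

### 3.4. Proof of Theorem 3.1

**The iteration.** Let $r_0$ be the radius of the disc generating $\Omega_0$. Let $\Omega_n$ and $\Omega_n'$ be generated by the concentric discs of radii $r_n=r_0(1+2^{-n})/2$ and $(r_n+r_{n+1})/2$. Let $\Omega$ correspond to the radius $r_0/2$. Choose axisymmetric cutoffs $\zeta_n\in C_c^\infty(\Omega_n')$, equal to $1$ near $\overline{\Omega_{n+1}}$, with $\|\zeta_n\|_{C^s}\le C_s2^{ns}$.

Let $t>0$ be small. By Lemma 3.8 we can choose $v^0=v_A$ with
$$|\nu^0-\nu_\infty|+\|h^0-h_\infty\|_{L^2(\Omega_0)}\le t .$$
Because of Lemma 3.4, the constants below are independent of $A$, $t$ and $n$.

Let $\mathbf e\in\mathbb R^q$ be the coordinate vector of one component $u_\beta$ with $|\beta|=k$. Then $\Lambda\mathbf e=0$ and $\pi\mathbf e=0$. Given $v^n\in\mathcal V$ vanishing on $\Omega_n$, define
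$$\begin{aligned}\pi_0&=\mathrm{Id},& e_0&=h^0-\bar h^0-t\,x_1\mathbf e,&\varepsilon_0&=t,\\ \pi_n&=\pi,& e_n&=\pi(h^n-\bar h^n),&\varepsilon_n&=\|e_n\|_{L^2(\Omega_n)}\qquad(n\ge1).\end{aligned}$$
The extra term in $e_0$ will keep $u_\beta$ from becoming axisymmetric.

In all cases $\bar e_n=0$, $\|e_n\|_{L^2(\Omega_n)}\le C\varepsilon_n$, and $\pi_n(\Delta-\Lambda^n)e_n=0$ in $\Omega_n$. Hence
$$g_n=\pi_n(\Delta-\Lambda^n)(\zeta_ne_n)$$
has zero angular mean and is supported in $\Omega_n'\setminus\overline{\Omega_{n+1}}$.

Assume for the moment that $(\nu^n,\bar h^n)$ satisfies (3.3) on $\Omega_n'$, relative to $(\nu_\infty,h_\infty)$. Solve
$$(\Delta-\Lambda^n)f_n+Sw_n\cdot\nabla\bar h^n=g_n$$
as in (3.4), and set $v^{n+1}=v^n+w_n$. This flow belongs to $\mathcal V$ and vanishes on $\Omega_{n+1}$. Interior estimates for $e_n$ and $\bar h^n$, together with (3.5), give exponents $L_s$ such that
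$$\|e_n\|_{C^s(\Omega'_n)}+\|f_n\|_{C^s}+\|w_n\|_{C^s}\le C_s2^{L_sn}\varepsilon_n. \tag{3.6}$$

**Convergence.** Put $\tilde h=h^n-\zeta_ne_n+f_n$. The correction has integral zero. Since $v^n=0$ on its support, the residual of $\tilde h$ for $v^{n+1}$ satisfies
$$\pi_nR=Sw_n\cdot\nabla\,\pi_n(\tilde h-\bar h^n).$$
Here $\pi_n(\tilde h-\bar h^n)$ equals $(1-\zeta_n)e_n+\pi_nf_n$, plus $tx_1\mathbf e$ when $n=0$. By (3.6) and Lemma 3.4, for a fixed large $L$,
$$\|\pi_n(h^{n+1}-\tilde h)\|_{H^1(B)}\le C2^{Ln}\varepsilon_n^2. \tag{3.7}$$
On $\Omega_{n+1}$ the function $\pi\tilde h$ is axisymmetric. Therefore
$$\varepsilon_{n+1}\le C2^{Ln}\varepsilon_n^2,\qquad\text{and so}\qquad\varepsilon_n\le(C't)^{2^n}. \tag{3.8}$$
Lemma 3.4 with $\eta=0$, followed by interior estimates, also gives
$$|\nu^{n+1}-\nu^n|+\|h^{n+1}-h^n\|_{H^1(B)}+\|\bar h^{n+1}-\bar h^n\|_{C^M(\Omega'_{n+1})}\le C2^{Ln}\varepsilon_n. \tag{3.9}$$

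The left side of (3.3) is $O(t)$ at $n=0$, and the increments (3.9) sum to $O(t)$. By (3.6) and (3.8), the corrections $\tilde h-h^n$ are also $O(t)$ in $H^1$, as Lemma 3.4 requires. For small $t$ the induction therefore continues indefinitely.

By (3.6) and (3.8), $v^n$ converges in $C^\infty$ to a flow $v$ that vanishes on $\Omega$. By Lemma 3.4, $h^n\to h=h(v)$. Thus $\pi h$ is axisymmetric in $\Omega$. Moreover, (3.7) for $n=0$ and (3.9) for $n\ge1$ give
$$h=\bar h^0+t\,x_1\mathbf e+O(t^2)\quad\text{in }L^2(\Omega).$$
For small $t$, it follows that $\partial_\vartheta u_\beta$ is a nonzero analytic function on $\Omega$.

**The order of contact.** Let $v'=v+\omega\partial_\vartheta$. Since $\omega\partial_\vartheta\pi h=0$, uniqueness in the cell recursion shows that $u$ and $u^*$ are unchanged in degrees less than $k$. Hence $\Pi'-\Pi=O(|\xi|^k)$.

Pairing the eigenvalue equation for $\phi'_\xi$ with $\psi_\xi$ gives
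$$(\lambda'-\lambda)\int\phi'_\xi\psi_\xi=\int_\Omega\big(e^{-\xi\cdot x}\psi_\xi\big)\,\omega\,\partial_\vartheta\big(e^{\xi\cdot x}\phi'_\xi\big).$$
The right side is unchanged if we subtract the angular mean from each bracket. Each bracket then becomes $O(|\xi|^k)$, so $\lambda'-\lambda=O(|\xi|^{2k})$. Since $2k\ge k+2$, we have $\mathcal K'=\mathcal K$, and the order of contact is at least $k$.

If it exceeded $k$, then $u$ and $\lambda$ would be unchanged through degree $k$. Subtracting the equations for $u_\beta$ would give $\omega\,\partial_\vartheta u_\beta=0$. This is impossible, since $\omega\neq0$ and $\partial_\vartheta u_\beta$ is nonzero on a dense subset of $\Omega$. $\square$

## 4. Conclusions

Every exponent $0<\alpha<2$ allows consistent estimation of the eddy diffusivity, but these exponents are not equivalent for identifying the flow. Two models with the same eddy diffusivity become distinguishable at one of the values $2k/(k+1)$. Only the first value occurs for planar or analytic flows. All of them occur for smooth flows in three or more dimensions, and they accumulate at the endpoint of the range in [CP09].

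The construction is an existence proof. It gives no bound on the Péclet number needed for a given $k$, and it does not suggest that such flows are typical. We have also not determined how observation error changes the thresholds, beyond the fact that it cannot lower them.

## Appendix A. Proof of Lemma 3.6

Write $\partial=\partial_r-\mathrm i\partial_z$ and $\bar\partial=\partial_r+\mathrm i\partial_z$. The transposed system $\mathcal P^Tp=0$ is
$$\partial\bar\partial p=\Big(\frac{\mu-1/4}{r^2}+\Lambda^T\Big)p,\qquad p\cdot S\partial_rh=0,\qquad p\cdot S\partial_zh=0. \tag{A.1}$$
We seek $Q$ such that each $Qp_j$ is an $\mathcal R$-linear combination of derivatives of the components of $\mathcal P^Tp$. Transposing such an identity shows that $Q$ is a multiplier.

**Reduction to finitely many derivatives.** Put $g_j=(S\partial_zh)_j$ and
$$\mathcal W=\det(\bar\partial^{\,l}g_j)\,\det(\partial^lg_j),\qquad0\le l<q,\quad1\le j\le q.$$
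Let $\mathfrak M$ be the module over $\mathcal R[1/\mathcal W]$ generated by the symbols $\partial^a\bar\partial^bp_j$, subject to (A.1) and all its derivatives. Let $\mathfrak M_n$ be the submodule generated by the pure derivatives $\partial^ap_j,\bar\partial^ap_j$ with $a\le n$.

The first equation shows inductively that $\partial^a\bar\partial^bp_j\in\mathfrak M_{\max(a,b)-1}$ whenever $a,b\ge1$. Applying $\partial^n\bar\partial^{\,l}$ to the last equation, with $l<q\le n$, therefore gives
$$\sum_j(\bar\partial^{\,l}g_j)\,\partial^np_j\in\mathfrak M_{n-1}.$$
Since $\mathcal W$ is invertible, $\partial^np_j\in\mathfrak M_{n-1}$. The same argument applies to $\bar\partial^np_j$. Thus $\mathfrak M=\mathfrak M_{q-1}$ is finitely generated.

Now specialize the coefficients at given $\mu,\nu,h$ and a point where $\mathcal W\ne0$. The module becomes a finite-dimensional vector space, whose dual is the space of formal power series solutions of (A.1) at that point. If this space is zero, Nakayama's lemma gives an element of $\mathcal R[1/\mathcal W]$ that annihilates $\mathfrak M$ and specializes to $1$. Clearing denominators gives a multiplier that is nonzero at the chosen data.

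**An example with no formal solutions.** Take $\mu=m^2$, $\nu=0$ and
$$(Sh)_j=e^{jz}J_0(jr),\qquad1\le j\le q,$$
where $J_0$ is the Bessel function. Up to nonzero factors, $\det(\bar\partial^{\,l}g_j)$ is the Wronskian of the analytic functions $e^{\mathrm ijr}J_0(jr)$. These are linearly independent, because
$$\sqrt r\,e^{\mathrm ijr}J_0(jr)=c_je^{2\mathrm ijr}+c_j'+o(1),\qquad c_j\ne0,\quad r\to\infty.$$
The other determinant is its complex conjugate. We can therefore fix a point with $r>0$ and $\mathcal W\ne0$.

The space of formal solutions at this point is finite-dimensional and invariant under $(p_j)\mapsto((\partial_z+j)p_j)$. If it is nonzero, it contains an eigenvector $p_j=e^{(\gamma-j)z}P_j(r)$. After complex conjugation if necessary, $\operatorname{Im}\gamma\le0$. The functions $P_j$ satisfy
$$P_j''+\Big((\gamma-j)^2-\frac{m^2-1/4}{r^2}\Big)P_j=0,$$
so their series converge and they extend to $(0,\infty)$.

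The last two equations of (A.1) give $\sum_jjP_j\,(J_0\mp\mathrm iJ_0')(jr)=0$. Hence, as $r\to\infty$,
$$\sum_jc_j^\pm P_j(r)\,e^{\pm\mathrm ijr}(1+o(1))=0,\qquad c_j^\pm\ne0. \tag{A.2}$$
For $j\ne\gamma$ we have
$$P_j=A_je^{\mathrm i(\gamma-j)r}(1+o(1))+B_je^{-\mathrm i(\gamma-j)r}(1+o(1)).$$
If $\gamma$ is one of the indices, then $P_\gamma$ is a combination of $r^{1/2\pm m}$. The growing term is absent, since the other terms of (A.2) are then bounded. So in that case $P_\gamma=o(1)$.

Multiply (A.2), with the lower sign, by $e^{-\mathrm i\gamma r}$. We obtain
$$\sum_{j\ne\gamma}c_j^-A_je^{-2\mathrm ijr}+e^{-2\mathrm i\gamma r}\sum_{j\ne\gamma}c_j^-B_j\longrightarrow0.$$
The last term either decays or has a frequency different from all the others. Hence every $A_j=0$. The relation with the upper sign, multiplied by $e^{\mathrm i\gamma r}$, now gives $\sum_{j\ne\gamma}c_j^+B_je^{2\mathrm ijr}\to0$. Hence every $B_j=0$. A remaining component $P_\gamma$ then vanishes by (A.2).

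There are thus no nonzero formal solutions, and some multiplier $Q$ is nonzero for this example.

**General $\nu$.** The function
$$h_\nu=\sum_{j=1}^qe^{jz}J_0\big(r\sqrt{j^2-\Lambda}\big)S\mathbf e_j+\sum_{n\ge0}\frac{z^{2n+2}}{(2n+2)!}\Lambda^nb$$
is a free solution on $\mathbb R^3$. Here $\mathbf e_j$ are the coordinate vectors, and the matrix Bessel function is defined by its power series. The function $h_\nu$ depends continuously on $\nu$ and equals our example at $\nu=0$. This proves the lemma for small $\nu$.

For arbitrary $\nu$, let $\nu_t$ be obtained by replacing $\xi$ by $t\xi$. Let $D_t$ multiply components of degree $n$ by $t^n$. Then $\Lambda(\nu_t)=D_t\Lambda D_t^{-1}$ and $b(\nu_t)=D_tb$. It follows that $Q(\mu,\nu_t,D_th)$ is again a multiplier, and that $D_t^{-1}h_{\nu_t}$ is a free solution for $\nu$. For small $t>0$ they have the required property. $\square$

## Appendix B. Proof of Lemma 3.7

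Call $v\in\mathcal V$ *generic* if the following two conditions hold:

1. The derivative $d\Phi_v$, acting on $\mathcal V$, has the largest rank attained at any flow in $\mathcal V$.
2. The components of $h(v)$ are linearly independent modulo constants near the origin.

Each condition is expressed by the nonvanishing of a minor that is analytic on finite-dimensional spaces of flows. We show that generic flows exist, and that at a generic flow the range of $d\Phi$ contains every direction of the axial data.

**Step 1: the second condition holds for some flow.** Let $\zeta_1,\zeta_2$ be nonzero, nonnegative bump functions supported in small disjoint closed balls in $B\setminus\{0\}$. Put
$$v_1=\nabla\zeta_1\times\mathbf e_1+\nabla\zeta_2\times\mathbf e_2,\qquad v=tv_1,$$
where now $\mathbf e_i\in\mathbb R^3$. Let $D$ be the complement in $\mathbb R^3$ of the periodic copies of the two balls. It is connected, and $h$ is analytic there.

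We have $\chi-\chi^*=2tF+O(t^2)$, where $-\Delta F=v_1$. Suppose that $e\cdot F$ is constant in $D$ for some $e\in\mathbb R^3$. By Green's formula, the first moment of $e\cdot v_1$ over each ball vanishes. This moment is $-(\int\zeta_i)\,\mathbf e_i\times e$, so $e=0$. For small $t\ne0$, the three components of $\chi-\chi^*$ are therefore independent modulo constants in $D$.

Suppose that $\sum c_\beta u_\beta-\sum c_\beta^*u_\beta^*$ is constant near the origin, and hence in $D$. Put $H(y)=\sum c_\beta y^\beta/\beta!$, and define $H^*$ similarly. Since $u(x+y)=e^{\xi\cdot y}u(x)$ for $y\in\mathbb Z^3$, we get the polynomial identity in $y$
$$\sum_{\beta\ge0}\partial^\beta H(y)\,u_\beta(x)-\sum_{\beta\ge0}\partial^\beta H^*(y)\,u^*_\beta(x)=\text{const},\qquad x\in D,$$
where $u_0=u_0^*=1$.

If the relation is nontrivial, let $n\ge1$ be the larger of the degrees of $H$ and $H^*$. The terms of degree $n$ show that both have the same leading part $H_n\neq0$. The terms of degree $n-1$ then show that $\nabla H_n(y)\cdot(\chi-\chi^*)(x)$ is independent of $x\in D$. This is a contradiction.

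By analyticity on the span of three flows, there is consequently a generic $v$ with $P(\nu(v),\cdot)\not\equiv0$.

**Step 2: the first variation.** Let $v$ be any generic flow, vanishing in a ball $B'\subset B$ about the origin. Let $\gamma=(\gamma_\nu,\gamma_0,\dots,\gamma_l)$ be a covector that annihilates the range of $d\Phi_v$. Steps 2–4 show that $\gamma_0=\dots=\gamma_l=0$.

For a source $f$ compactly supported in $B'$, solve the linearized cell recursion
$$(\Delta+Sv\cdot\nabla-\Lambda)\dot h-\Lambda(\dot\nu)h-b(\dot\nu)=-f,$$
with the periodicity of Section 3.1 and with periodic factors of mean zero. Write $\dot h=\mathcal Gf$. A fundamental solution of $\Lambda-\Delta$ is the finite sum
$$E(x)=\sum_{n\ge0}\frac{|x|^{2n-1}}{4\pi(2n)!}\Lambda^n .$$
In $B'$, the function $\mathcal Gf-E*f$ solves an elliptic system with smooth right side, even when $f$ is a distribution. So the kernel of $\mathcal G$ on $B'\times B'$ is $E(x-y)$ plus a smooth function.

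For $f$ supported away from the origin, it follows that
$$\gamma\cdot\big(\dot\nu,\dot h(0),\dots,\partial_z^l\dot h(0)\big)=\int p\cdot f,\qquad p^T=\sum_n\gamma_n^T(-\partial_z)^nE+\text{smooth}. \tag{B.1}$$

The function $p$ is analytic in $B'\setminus\{0\}$. To see this, take $f=(\Lambda-\Delta)\eta$ with $\eta\in C_c^\infty(B'\setminus\{0\})$. Regard each half of $\eta$ as a truncated series in $\xi$. The solution is then $\dot\nu=0$ and $\dot u=\eta-(\int\eta)u$, and likewise for $u^*$. Hence (B.1) depends only on $\int\eta$. This means that $(\Delta-\Lambda^T)p$ is constant in $B'\setminus\{0\}$, which implies analyticity.

**Step 3: the second variation.** Since the rank is maximal at $v$, the constant rank theorem applies on sufficiently large finite-dimensional subspaces of $\mathcal V$. Each $w\in\ker d\Phi_v$ is therefore tangent to a curve along which $\Phi$ is constant. Differentiating twice and polarizing gives $\gamma\cdot d^2\Phi_v(w,w')=0$ for $w,w'\in\ker d\Phi_v$.

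Take $w=\operatorname{curl}\Psi$ and $w'=\operatorname{curl}\Psi'$ with $\Psi,\Psi'\in C_c^\infty(B'\setminus\{0\})$. The first variation in the direction $w$ has source $Sw\cdot\nabla h$, and $\dot\nu=0$ on the kernel. Differentiating (3.1) twice, we find that the symmetric form
$$\mathcal B(\Psi,\Psi')=\int p\cdot S\,w\cdot\nabla\,\mathcal G(Sw'\cdot\nabla h)+\int p\cdot S\,w'\cdot\nabla\,\mathcal G(Sw\cdot\nabla h)$$
vanishes whenever $w,w'\in\ker d\Phi_v$.

This kernel is defined by finitely many independent functionals $\ell_i(\Psi)$ with smooth densities. Choose $\Psi_i$ dual to them and expand the identity
$$\mathcal B\Big(\Psi-\sum\ell_i(\Psi)\Psi_i,\ \Psi'-\sum\ell_i(\Psi')\Psi_i\Big)=0.$$
Each $\mathcal B(\Psi_i,\cdot)$ has a smooth density. Hence $\mathcal B$ has a smooth integral kernel on $(B'\setminus\{0\})^2$.

We now compute this kernel off the diagonal, on constant vectors $e,e'\in\mathbb R^3$. Integrate the curls by parts and use $SES=E$. Up to a smooth term, the result is $\Gamma(x,e;y,e')+\Gamma(y,e';x,e)$, where
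$$\Gamma(x,e;y,e')=\sum_{i,j}\big(e\times\nabla p_i(x)\big)\cdot\nabla^2E_{ij}(x-y)\,\big(e'\times\nabla h_j(y)\big).$$
The sum has the form $|x-y|^{-5}\Theta(x,y)$, with $\Theta$ analytic on the connected set $(B'\setminus\{0\})^2$.

So $\Theta$ is $|x-y|^5$ times a smooth function. Along any line $x=y+s\theta$, comparison of the Taylor expansions for $s>0$ and $s<0$ shows that $\Theta$ vanishes to infinite order at $s=0$. Thus $\Theta\equiv0$, that is,
$$\Gamma(x,e;y,e')+\Gamma(y,e';x,e)=0\qquad\text{for all distinct }x,y\in B'\setminus\{0\}. \tag{B.2}$$

**Step 4: the singularity at the origin.** Suppose that $\gamma_n\ne0$, with $n$ maximal. Fix $y$ and let $x\to0$ along a ray in (B.2). The second term stays bounded. By (B.1),
$$\nabla p_i(x)=\frac{(-1)^n}{4\pi}\gamma_{n,i}\,\nabla\partial_z^n|x|^{-1}+O(|x|^{-n-1}),$$
and the leading term is homogeneous of degree $-n-2$. As $e$ and the ray vary, the vectors $e\times\nabla\partial_z^n|x|^{-1}$ span $\mathbb R^3$. Therefore
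$$\sum_{i,j}\gamma_{n,i}\nabla^2E_{ij}(y)\,\big(e'\times\nabla h_j(y)\big)=0. \tag{B.3}$$

Put $F=\gamma_n\cdot h$, so that $\gamma_n^T\Lambda^j\nabla h=\Delta^j\nabla F$. The Hessian of $|y|^{2j-1}$ is $(2j-1)|y|^{2j-3}\,\mathrm{Id}$ plus a multiple of $y\otimes y$. So (B.3) says that $e'\times\mathcal T\nabla F(y)$ is parallel to $y$ for every $e'$, where
$$\mathcal T=\sum_{j\ge0}\frac{2j-1}{(2j)!}\,|y|^{2j}\Delta^j.$$
This forces $\mathcal T\nabla F=0$.

The operator $\mathcal T$ preserves the degree of a homogeneous polynomial. It acts by a scalar on $|y|^{2a}Y$ whenever $Y$ is a homogeneous harmonic polynomial, and such products span all polynomials. For $a=0$ the scalar is $-1$. For $a\ge1$ the terms with $j\ge2$ are nonnegative, so the scalar is at least
$$-1+a(2a+2\deg Y+1)\ge2.$$
Thus $\mathcal T$ is injective on Taylor series. Since $F$ is analytic at the origin, $\nabla F=0$. This contradicts the second condition of genericity, so all $\gamma_n$ vanish.

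**Step 5: conclusion.** We have shown that at every generic flow the range of $d\Phi$ contains all vectors $(0,\dot a_0,\dots,\dot a_l)$. Take the generic flow $v$ from Step 1, and a finite-dimensional subspace of $\mathcal V$ through $v$ on which $d\Phi_v$ attains its rank. All nearby flows in this subspace are generic, and the rank is attained on the subspace at each of them.

Suppose that $P\circ\Phi$ vanished identically. Then $(\partial_aP)\circ\Phi$ would vanish near $v$ in this subspace, for each axial variable $a$. Repeating the argument, all derivatives of $P$ in the axial variables would vanish at $\Phi(v)$. This would give $P(\nu(v),\cdot)\equiv0$, contrary to the choice of $v$. $\square$
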